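# Tight parameter bounds for Boolean computation in superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A network in superposition holds $m$ Boolean features, $k$ of them active, in far fewer than $m$ dimensions. How many parameters does it need to compute with them? The known lower bound is $\Omega(m\log m)$ bits and does not grow with $k$. We determine the dependence on $k$ for the standard random dictionaries. With Gaussian feature directions, identifying almost all active features takes $(1+o(1))\,mk\log_2(m/k)$ bits. The lower bound holds for every architecture, depth, activation and dimension, and one layer of threshold gates with 0/1 weights attains it. Tight bounds for permutations and pairwise ANDs follow. For $k\le\sqrt m$ we also determine the cost, up to a constant factor, for random signs and for 0/1 dictionaries of every density from $1/k$ to $1/2$.

Two further lower bounds of order $mk$ concern networks that tolerate noise. One applies to a single output bit. The other applies to arbitrary dictionaries, under a stability condition on the layers.

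## 1 Introduction

A layer with $d$ neurons can hold many more than $d$ features if few are active at once. Give feature $i$ a direction $\phi_i\in\mathbb R^d$, and store a set $x$ of active features as $\sum_{i\in x}\phi_i$. This is called *superposition* (Elhage et al., 2022). The usual argument for it is that random directions interfere little, so $O(k\log m)$ dimensions can hold any $k$ out of $m$ features. But later layers have to use these features, and this argument does not say what that costs.

Hänni et al. (2024) studied the question for Boolean circuits. They emulate a $k$-sparse circuit of width $m$ by a network of width $\tilde O(m^{2/3}k^2)$. Adler and Shavit (2024) gave the first lower bound: permuting $m$ features, or computing $m$ pairwise ANDs, takes $\Omega(m\log m)$ bits of parameters in any architecture. For constant $k$ they nearly matched it with $O(m\log^2m)$ parameters. They concluded that parameter count is a good estimate of the number of features a network computes.

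These results leave the role of $k$ open. The lower bound counts the possible wirings of a circuit, and that count does not depend on how many features are active. The matching construction loses a factor exponential in $k$. Does a feature really become more expensive when it shares the layer with other active features?

We show that it does, and that the price depends on how dense the directions are.

| Entries of the directions | Bits needed, and sufficient, to identify the active features |
|---|---|
| Gaussian | $(1+o(1))\,mk\log(m/k)$ |
| Random signs | $\Theta(mk\log m/\log k)$ |
| 0/1 with density $1/k$ | $\Theta(m\log m\log k)$ |

**Contributions.**

1. A lower bound for Gaussian dictionaries with the optimal leading constant, in the same unrestricted model as Adler and Shavit's (Section 2). For these dictionaries it improves their bounds on permutations and ANDs by a factor of order $k$, which is best possible. To our knowledge it is the first parameter lower bound for these tasks that grows with $k$.
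2. Matching upper and lower bounds for discrete dictionaries, as a function of their density (Section 3).
3. Lower bounds for networks that tolerate noise, covering (a) a single output bit and (b) dictionaries chosen by the designer (Section 4).

The main idea is to count what the parameters must say about the *dictionary*. For a fixed network, the $\binom mk$ possible inputs behave like $m-1$ independent tests. Passing each test is worth $\log\binom mk$ bits.

**Other related work.** Garg et al. (2026) bound the dimension needed to read features linearly. Li et al. (2026) find sharp dimension thresholds for one threshold layer on a Gaussian dictionary. Both restrict the decoder and bound the dimension, whereas we allow any decoder and bound its description. Shi et al. (2026) survey the area. Bubeck and Sellke (2021) show that smooth interpolation of random data needs extra parameters, and Theorem 4.1 reduces to their argument. Theorem 4.2 exchanges noise tolerance for a short description of the weights, a technique of Hinton and van Camp (1993) and, for noise at hidden layers, of Arora et al. (2018). Other tools are credited where they are used.

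**Notation:** The *dictionary* $\Phi\in\mathbb R^{d\times m}$ has columns $\phi_i$. It is *Gaussian* if its entries are independent $N(0,1)$. We identify a set with its indicator vector, so the network sees $\Phi x$. Unless stated otherwise, $x$ is a uniformly random $k$-subset of $[m]$, independent of $\Phi$, and $1\le k<m$. The symbol $\log$ has base 2. Entropy and mutual information are in nats. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Parameters and Recall

We use the parameter-driven algorithms of Adler and Shavit.

**Definition 1 (architecture).** An *architecture with $P$ bits* is a family of measurable maps $F_\theta$ on $\mathbb R^d$, indexed by $\theta\in\{0,1\}^P$. The family is fixed before $\Phi$ is drawn. The parameter $\theta$ may depend on $\Phi$ in any way.

A network with $W$ weights of $b$ bits each has $P=bW$, whatever its depth and activations. The basic task is to say which features are active.

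**Definition 2 (recall).** Suppose each $F_\theta$ outputs a set of at most $k$ features. The *recall* of the architecture is
$$\mathbb E_\Phi\max_\theta\ \mathbb E_x\frac{|F_\theta(\Phi x)\cap x|}{k}.$$

**Theorem 2.1.** *For a Gaussian dictionary in any dimension $d$, an architecture with recall at least $\alpha$ has*
$$P\ge (m-1)\,k\left(\alpha\log\frac mk-1\right).$$

*Remarks:* (1) The architecture may use any side information independent of $\Phi$, since we can condition on it. In particular, it may be told the wiring of a circuit for free.

(2) The input is noiseless and has unlimited precision. Only the parameters are counted.

The proof rests on the following lemma. Its right side is what $m-1$ independent inputs would give.

**Lemma 1.** *Let $M=\binom mk$. For each $k$-set $x$ let $f_x:\mathbb R^d\to[0,\infty)$ be measurable, and suppose $\mathbb E_xf_x(y)\le K$ for all $y$. Then for Gaussian $\Phi$,*
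$$\mathbb E_\Phi\prod_x f_x(\Phi x)^{(m-1)/M}\le K^{m-1}.$$

*Proof.* We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998). Let $B_j$ be linear maps from a Euclidean space to $\mathbb R^d$ with $B_jB_j^*=I$ and $\sum_jc_jB_j^*B_j=I$, where $c_j>0$. Let $Z$ and $Z'$ be standard Gaussian in the two spaces. Then for nonnegative measurable $g_j$,
$$\mathbb E\prod_jg_j(B_jZ)^{c_j}\le\prod_j\big(\mathbb E\,g_j(Z')\big)^{c_j}.\tag{1}$$

Let $u=\mathbf 1/\sqrt m$. Write $x=su+tb_x$, where $b_x$ is a unit vector orthogonal to $u$. The numbers $s=k/\sqrt m$ and $t=\sqrt{k(1-k/m)}$ do not depend on $x$. The matrix $\mathbb E_xb_xb_x^\top$ is permutation invariant, annihilates $u$, and has trace one. Hence
$$\sum_x\frac{m-1}{M}\,b_xb_x^\top=I-uu^\top.$$

Condition on $\Phi u=v$. The restriction $Z$ of $\Phi$ to $u^\perp$ remains standard Gaussian. The maps $B_xZ=Zb_x$ satisfy the hypotheses of (1) with $c_x=(m-1)/M$. Take $g_x(y)=f_x(sv+ty)$. By (1) and the AM–GM inequality, the conditional expectation is at most
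$$\prod_x\big(\mathbb E\,g_x(Z')\big)^{(m-1)/M}\le\big(\mathbb E_{Z'}\mathbb E_x\,g_x(Z')\big)^{m-1}\le K^{m-1}.\qquad\square$$

*Proof of Theorem 2.1.* Put $\lambda=m/k$. Every fixed set $T$ of size at most $k$ satisfies
$$\mathbb E_x\lambda^{|T\cap x|}=\sum_{A\subseteq T}(\lambda-1)^{|A|}\Pr[A\subseteq x]\le\Big(1+(\lambda-1)\frac km\Big)^k\le2^k.\tag{2}$$
Let $R_\theta=\mathbb E_x|F_\theta(\Phi x)\cap x|$. Lemma 1 with $f_x(y)=\lambda^{|F_\theta(y)\cap x|}$ gives $\mathbb E_\Phi\lambda^{(m-1)R_\theta}\le2^{k(m-1)}$. By Jensen's inequality,
$$\lambda^{(m-1)\alpha k}\le\mathbb E_\Phi\max_\theta\lambda^{(m-1)R_\theta}\le2^{P+k(m-1)}.\qquad\square$$

### 2.1 Example 1: One threshold layer is optimal

To match the bound, we compress each column of $\Phi$ to the positions of some of its large entries. Hadar and Shayevitz (2019) use the position of a maximum in a similar way to estimate correlations.

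> **Algorithm 1: Block-Max$(q,B,\tau)$**
>
> 1. Split the first $qB$ coordinates into $q$ blocks of size $B$.
> 2. For feature $i$, store the position of the largest entry of $\phi_i$ in each block. Call this set of positions $R_i$.
> 3. On input $y$, gate $i$ fires if $q^{-1/2}\sum_{r\in R_i}y_r\ge\tau$.

When measuring recall, we keep only the first $k$ gates that fire.

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds. Let $\Phi$ be Gaussian, $m/k\ge C_\varepsilon$ and $d\ge C_\varepsilon k\log(m/k)$. For any $n\le m$, Algorithm 1 with suitable $q,B,\tau$, applied to $n$ of the features, has recall at least $(1-\varepsilon)n/m$ and uses at most $(1+\varepsilon)\,nk\log(m/k)$ bits.*

The proof is in Appendix A. So for fixed $\alpha\in(0,1)$, when $m/k$ and $d/(k\log(m/k))$ tend to infinity, the cost of recall $\alpha$ is
$$(\alpha+o(1))\,mk\log(m/k)\ \text{ bits}.$$
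Neither depth nor sharing parameters between features improves the leading constant.

### 2.2 Example 2: Permutations and pairwise ANDs

Say that an architecture *solves* a task if, for some choice $\theta=\theta(\Phi)$, it is correct with probability at least $0.9$ on each fixed input with at most $k$ active features. Outputs are one-hot. The lower bound below also allows any output code that can be decoded without $\Phi$, such as an independent dictionary.

**Corollary 2.3.** *Let $\Phi$ be Gaussian, $m\ge C$, $2\le k\le m^{0.99}$ and $d\ge Ck\log m$. Applying a given permutation to the features takes $\Theta(mk\log m)$ bits. So does computing the ANDs $x_{2j-1}\wedge x_{2j}$ for $j\le m/2$.*

*Proof of the lower bounds.* For a permutation, decode the output and undo the permutation. This gives recall $0.9$ with no extra bits.

For the ANDs, restrict to inputs made of $\lfloor k/2\rfloor$ complete pairs. The vectors $(\phi_{2j-1}+\phi_{2j})/\sqrt2$ form a Gaussian dictionary, and the output names its active columns. Theorem 2.1 applies in both cases. $\square$

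The upper bounds are in Appendix A. For a network of constant depth and width $n$, with a constant number of bits per weight, the corollary gives $n=\Omega(\sqrt{mk\log m})$. The earlier bound, valid for every dictionary, was $\Omega(\sqrt{m\log m})$.

## 3 Discrete Dictionaries

Adler and Shavit's construction uses a sparse random 0/1 dictionary. It can be written down in $O(m\log^2m)$ bits, so Theorem 2.1 cannot hold for it. The next theorem describes the transition between sparse and dense dictionaries.

**Theorem 3.1.** *Let $m\ge C$, $2\le k\le\sqrt m$ and $1/k\le p\le1/2$. Let $\Phi$ have independent Bernoulli$(p)$ entries, and put*
$$Q=mk\ln m\cdot\frac{p\ln(1/p)}{\ln(1+kp)}.$$

*(a) If $d\le cm$, every architecture with recall at least $1/2$ has $P\ge cQ$.*

*(b) If $d\ge Ck\ln m/\ln(1+kp)$, an architecture with at most $CQ$ bits recovers $x$ exactly with probability at least $1-1/m$.*

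Since $k$ is known, random signs are equivalent to $p=1/2$.

The formula has a simple reading. Up to constants, a row of $\Phi$ takes $mp\ln(1/p)$ nats to store. The matching coordinate of $\Phi x$ carries $\ln(1+kp)$ nats, and identifying $x$ takes $k\ln m$. Part (b) stores just enough complete rows. Part (a) says that partial or joint information about many rows is no more efficient.

The main step concerns a single row.

**Lemma 2.** *Let $m,k,p$ be as in Theorem 3.1, and let $pm/2\le w\le3pm/2$. Let $\xi$ be uniform among the vectors in $\{0,1\}^m$ of weight $w$. Let $U$ be a discrete random variable with $(\xi,U)$ independent of $x$. Then*
$$I\big(U;\langle\xi,x\rangle\mid x\big)\le\frac{C\ln(1+kp)}{mp\ln(1/p)}\,\big(I(U;\xi)+\ln m\big).$$

The proof, in Appendix B, expands the posterior of $\xi$ by degree. Averaging over $x$ divides the weight at degree $j$ by about $\binom mj$, and hypercontractivity limits how large that weight can be. This use of hypercontractivity follows lower bounds for one-way communication (Gavinsky et al., 2007).

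## 4 Networks That Tolerate Noise

The bounds so far use an output that names many features, and a dictionary that is random. Either requirement can be dropped if the network tolerates noise. Both proofs freeze $k-1$ active features and vary the last one. That feature carries only a $1/k$ share of the signal, while the tolerated noise scales with the whole signal.

For $t\in\{0,1\}^m$, let $f_t(x)=\sum_{i\in x}t_i\bmod2$.

### 4.1 A single output bit

The coordinates of $\Phi x$ have variance $k$ when $\Phi$ is Gaussian. Noise of relative size $\eta$ therefore gives the input $\Phi x+\eta\sqrt k\,g$, with $g\sim N(0,I)$.

**Theorem 4.1.** *Let $\Phi$ be Gaussian, let $k\le m/20$, and fix $t$ with exactly $m/2$ ones. Suppose that, with probability at least $1/2$ over $\Phi$, some $F_\theta$ computes $f_t(x)$ from $\Phi x+\eta\sqrt k\,g$ with error probability at most $1/20$. Then*
$$P\ge\eta^2mk/15-2m-1.$$

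The noise is essential. Without it, $O(m\log(2k))$ bits suffice. Both statements are proved in Appendix C.

### 4.2 Arbitrary dictionaries

A designed dictionary can have a short description, so here we count the entries of the weight matrices, zeros included. Consider a network
$$z^0=E(x),\qquad z^\ell=\sigma_\ell(A^\ell z^{\ell-1})\quad(1\le\ell\le L),$$
whose output $z^L$ is a bit. The code $E$ and the measurable maps $\sigma_\ell$ are arbitrary but do not depend on $t$. The matrices $A^\ell$ have fixed shapes, and their real entries may depend on $t$ in any way. Let $W$ be their total number of entries and $N$ their total number of rows and columns.

To fix the scale, we require that the entries of each $A^\ell$ have mean square at most $1$, and that $\|z^\ell(x)\|\le1$ for $\ell<L$. The *noisy run* $\tilde z$ adds independent $N(0,\eta^2I)$ noise to each pre-activation. On a unit vector, this is the effect of perturbing every weight by $N(0,\eta^2)$.

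**Definition 3 (stability).** Draw $t$ uniformly. Obtain $x'$ from $x$ by exchanging a random active feature for a random inactive one. The network is *$(\eta,\psi)$-stable* if, with probability at least $0.9$,
$$\tilde z^L(x')=f_t(x')\qquad\text{and}\qquad\|\tilde z^\ell(x')-z^\ell(x)\|^2\le\psi/k\quad\text{for all }\ell<L.$$

For constant $\psi$, this asks that each layer remove the injected noise and that one feature account for about $1/k$ of the layer's squared norm.

**Theorem 4.2.** *Let $k\le m/2$ and $0<\eta\le1\le\psi$. An $(\eta,\psi)$-stable network of any depth satisfies*
$$W\ge\frac{\eta^2mk}{48\psi}\qquad\text{or}\qquad N\ln\frac{11\sqrt{Nk}}{\eta}\ge\frac m{12}.$$

In the second case the network has, up to a logarithm, one neuron per feature. For $k=o(m)$ the first bound is nearly attained: Appendix C gives a $(1,2)$-stable network with $W=O(mk\log^2m)$.

## 5 Conclusions

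In a Gaussian dictionary, each feature costs $k\log(m/k)$ bits to read, however the reading is done. Sparse dictionaries avoid almost all of the factor $k$. So an estimate of the number of features from the number of parameters has to account for both the activity level and the density of the code.

We have not proved an unconditional width lower bound that grows like $\sqrt{mk}$ for Boolean tasks on designed dictionaries. Theorem 4.2 assumes stability, and Theorem 3.1(b) shows that counting bits cannot remove this assumption.

## A Complete Proofs for Section 2

We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$.

*Proof of Theorem 2.2.* Fix $\delta\in(0,1)$ and put $\Lambda=\ln(m/k)$. The expected maximum $\mu_B$ of $B$ independent standard Gaussians is $(1-o(1))\sqrt{2\ln B}$. Choose a power of two $B=B(\delta)\ge2$ with $\mu_B\ge(1-\delta)\sqrt{2\ln B}$. Set
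$$q=\left\lceil\frac{(1+2\delta)^2k\Lambda}{(1-\delta)^2\ln B}\right\rceil,\qquad\tau=(1+\delta)\sqrt{2k\Lambda}.$$

Fix $x$ and let $Z_i=q^{-1/2}\sum_{r\in R_i}(\Phi x)_r$. The set $R_i$ depends only on $\phi_i$.

If $i\notin x$, then $Z_i\sim N(0,k)$. The gate fires with probability at most $e^{-(1+\delta)^2\Lambda}$.

If $i\in x$, then $Z_i$ is $q^{-1/2}$ times a sum of $q$ block maxima, plus an independent $N(0,k-1)$ variable. It thus has the law of a $\sqrt k$-Lipschitz function of a standard Gaussian vector. Its mean is $\sqrt q\,\mu_B\ge(1+2\delta)\sqrt{2k\Lambda}$. The gate fails to fire with probability at most $e^{-\delta^2\Lambda}$.

Truncating to $k$ gates discards at most as many active features as there are false firings. Averaging over $x$, the recall is at least
$$\frac1k\left(\frac{nk}m\big(1-e^{-\delta^2\Lambda}\big)-ne^{-(1+\delta)^2\Lambda}\right)\ge\frac nm\Big(1-2(k/m)^{\delta^2}\Big).$$
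Each gate stores
$$q\log B\le\frac{(1+2\delta)^2}{(1-\delta)^2}\,k\log\frac mk+\log B$$
bits. Choose $\delta$ small in terms of $\varepsilon$. Then choose $C_\varepsilon$ large, which also ensures $qB\le d$. $\square$

*Proof of the upper bounds in Corollary 2.3.* Repeat the construction with $n=m$, $\delta=1/2$ and $\Lambda=8\ln m$. The estimates for each gate remain valid when fewer than $k$ features are active. Each gate errs with probability at most $m^{-2}$, so the layer recovers $x$ with probability at least $1-1/m$. It uses $O(mk\log m)$ bits. Any permutation, or any layer of $m$ gates of fan-in two, takes a further $O(m\log m)$ bits to specify. $\square$

## B Complete Proofs for Section 3

We use two standard facts.

**Fact 1** (see Filmus, 2016). For $j\le m/2$, let $\mathcal H_j$ be the span of the polynomials $\prod_{a=1}^j(\xi_{u_a}-\xi_{v_a})$ with all $2j$ indices distinct. These spaces are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group, and $\dim\mathcal H_j=\binom mj-\binom m{j-1}$. The functions on the *slice* $\{\xi\in\{0,1\}^m:|\xi|=w\}$ decompose orthogonally as $\bigoplus_{j\le\min(w,m-w)}V_j$, where restriction maps $\mathcal H_j$ isomorphically onto $V_j$.

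**Fact 2** (sharp hypercontractivity; O'Donnell, 2014, Theorem 10.18, in tensorized form). Let $\nu$ be the product Bernoulli$(\bar p)$ measure and $\beta=|\ln((1-\bar p)/\bar p)|$. For $q>2$ and a multilinear polynomial $g$ of degree at most $j$,
$$\|g\|_{L^q(\nu)}\le\left(\frac{\sinh(\beta-\beta/q)}{\sinh(\beta/q)}\right)^{j/2}\|g\|_{L^2(\nu)}.$$

The ratio is at most $q/\kappa$, where $\kappa=\beta/\sinh\beta$. At $\beta=0$ both expressions are read as limits.

### B.1 Proof of Lemma 2

Put $\bar p=w/m\le3/4$, and take $\nu$ and $\kappa$ as above. As a function of $\bar p$, $\kappa$ is continuous and positive on $(0,3/4]$. It is asymptotic to $2\bar p\ln(1/\bar p)$ at zero. Hence
$$\kappa\ge cp\ln(1/p),\qquad\frac k{\kappa m}\le\frac{Ck^2}{m\ln k}\le\frac C{\ln m}.\tag{3}$$

Write $S=\langle\xi,x\rangle$. For fixed $x$ and uniform $\xi$, it has a hypergeometric law $\rho$ that does not depend on $x$. It has the same law for fixed $\xi$ and uniform $x$.

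Let $\mu$ be a distribution on the slice, with density $f$ relative to the uniform distribution. Put $D=\ln\|f\|_\infty+\ln(m+1)$. Let $\mu_x$ be the law of $S$ when $\xi\sim\mu$. We first show that
$$\mathbb E_x\,\mathrm{KL}(\mu_x\,\|\,\rho)\le\frac{CD\ln(1+kp)}{\kappa m}.\tag{4}$$

**Averaging over $x$.** Let $\Pi_x$ denote conditional expectation given $S$ under the uniform distribution. Then
$$\mathrm{KL}(\mu_x\|\rho)\le\chi^2(\mu_x\|\rho)=\|\Pi_xf\|^2-1.$$
The level sets of $S$ are the orbits of the permutations that preserve $x$. So $\Pi_x$ is the average over this subgroup, and it preserves each $V_j$.

By Frobenius reciprocity, the rank of $\Pi_x$ on $V_j$ is the multiplicity of $\mathcal H_j$ in the slice of weight $k$. By Fact 1, this is one for $j\le k$ and zero otherwise. The operator $\mathbb E_x\Pi_x$ commutes with all permutations, so it is a scalar on each $V_j$. Taking traces identifies the scalar. Writing $f_j$ for the component of $f$ in $V_j$, we get
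$$\mathbb E_x\,\mathrm{KL}(\mu_x\|\rho)\le\sum_{j=1}^{\min(k,w)}\frac{\|f_j\|^2}{\dim\mathcal H_j}.\tag{5}$$

**The weight at degree $j$.** The slice and $\nu$ both give invariant inner products on the irreducible space $\mathcal H_j$, so the two are proportional. On one of the spanning products, the squared norms are
$$2^j\,\frac{(w)_j(m-w)_j}{(m)_{2j}}\qquad\text{and}\qquad2^j\big(\bar p(1-\bar p)\big)^j,$$
where $(a)_j$ is the falling factorial. Since $(a)_j\ge(a/e)^j$ for $j\le a$, every $g\in\mathcal H_j$ satisfies $\|g\|_{L^2(\nu)}\le e^j\|g\|_{\rm slice}$.

The slice has $\nu$-measure at least $1/(m+1)$, because $w$ is a mode of the binomial law. So $d\mu/d\nu\le e^D$. With $q=2+D/j$, Fact 2 gives
$$\mathbb E_\mu g\le e^{D/q}\|g\|_{L^q(\nu)}\le e^{2j}(q/\kappa)^{j/2}\|g\|_{\rm slice}.$$
Maximizing over $g$ yields
$$\|f_j\|^2\le\left(\frac{e^4(D+2j)}{j\kappa}\right)^j.$$
Also $\dim\mathcal H_j\ge\frac12(m/j)^j$ for $j\le m/3$. The right side of (5) is therefore at most
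$$2\sum_{j=1}^k\left(\frac{e^4(D+2j)}{\kappa m}\right)^j.$$

**Two cases.** Suppose $D\le\kappa m/(4e^4)$. By (3), for large $m$ every base in this sum is at most $1/2$. The bound is then at most
$$\frac{2e^4}{\kappa m}\sum_{j\ge1}(D+2j)2^{1-j}\le\frac{CD}{\kappa m}.$$
Since $kp\ge1$, this gives (4).

Suppose instead that $D>\kappa m/(4e^4)$. We have $\mathrm{KL}(\mu_x\|\rho)\le\mathbb E_{\mu_x}\ln(1/\rho(S))$ and $\mathbb E_x\mu_x=\rho$. So the left side of (4) is at most the entropy $H(\rho)$. A nonnegative integer variable of mean $a$ has entropy at most $1+\ln(1+a)$, and $\rho$ has mean at most $3kp/2$. Thus $H(\rho)\le C\ln(1+kp)$, and (4) holds again.

**From densities to information.** Define
$$\iota=\ln\frac{\Pr[\xi\mid U]}{\Pr[\xi]},\qquad J=\lceil\max(\iota,0)\rceil\in\{0,\dots,m\}.$$
We have $\mathbb E\iota=I(U;\xi)$ and $\mathbb E\max(-\iota,0)\le\mathbb Ee^{-\iota}\le1$. Hence $\mathbb EJ\le I(U;\xi)+2$.

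Given $(U,J)$, the density of $\xi$ is at most $e^J/\Pr[J\mid U]$. The value of $D$ for this conditional law therefore satisfies
$$\mathbb ED\le\mathbb EJ+H(J\mid U)+\ln(m+1)\le I(U;\xi)+2+2\ln(m+1).$$
Finally, $I(U;S\mid x)\le I(U,J;S\mid x)$. The latter is the average of the left side of (4) over these conditional laws. Combining (3) and (4) proves the lemma. $\square$

### B.2 Proof of Theorem 3.1(a)

Let $\theta=\theta(\Phi)$ attain the maximum in Definition 2. Write $Y=\Phi x$ and $\hat x=F_\theta(Y)$. The variational formula for relative entropy, together with (2), gives
$$I(x;\hat x)\ge\mathbb E|\hat x\cap x|\,\ln\frac mk-k\ln2\ge\frac k5\ln m.\tag{6}$$

Let $\xi^1,\dots,\xi^d$ be the rows of $\Phi$, and let $\mathbf w$ list their weights. Given $\mathbf w$, the rows are independent and uniform on their slices, so $Y$ is independent of $x$. Also, $x$ is independent of $(\theta,\mathbf w)$. Put $U_r=(\theta,\xi^1,\dots,\xi^{r-1})$. Data processing and the chain rule give
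$$I(x;\hat x)\le I(x;Y\mid\theta,\mathbf w)\le I(x,\theta;Y\mid\mathbf w)=I(\theta;Y\mid x,\mathbf w)\le\sum_rI(U_r;Y_r\mid x,\mathbf w).$$
The last step uses that $Y_1,\dots,Y_{r-1}$ are determined by $x$ and the earlier rows. By independence of the rows,
$$\sum_rI(U_r;\xi^r\mid\mathbf w)=I(\theta;\Phi\mid\mathbf w)\le P\ln2.$$

A row has weight outside $[pm/2,3pm/2]$ with probability at most $2e^{-\sqrt m/12}$. In that case it contributes at most $\ln(k+1)$ to the sum bounding $I(x;\hat x)$. Such rows contribute at most $1$ in expectation altogether. Applying Lemma 2 to the other rows, conditionally on $\mathbf w$, we get
$$I(x;\hat x)\le1+\frac{C\ln(1+kp)}{mp\ln(1/p)}\,(P+d\ln m).$$

With (6), this shows $P+d\ln m\ge cQ$. Since $kp\ge\ln(1+kp)$, we have $Q\ge(\ln2)\,m\ln m$. The term $d\ln m$ can thus be absorbed when $d/m$ is below a small constant. $\square$

### B.3 Proof of Theorem 3.1(b)

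This is the random coin-weighing argument of Erdős and Rényi (1963). Store the first $r=\lceil8k\ln m/\ln(1+kp)\rceil$ rows. Except with probability $re^{-pm/3}$, each has at most $2pm$ ones and takes $O(mp\ln(1/p))$ bits. The total is $O(Q)$. The decoder returns any $k$-set consistent with these $r$ coordinates of the input.

Let $x'$ be a $k$-set with $|x'\setminus x|=j\ge1$. By Fourier inversion, one row fails to distinguish $x'$ from $x$ with probability
$$\frac1{2\pi}\int_0^{2\pi}\big(1-2p(1-p)(1-\cos\omega)\big)^j\,d\omega\le\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{1+jp(1-\cos\omega)}=\frac1{\sqrt{1+2jp}}.$$
Concavity gives $\ln(1+jp)\ge(j/k)\ln(1+kp)$. So all $r$ rows fail with probability at most $m^{-4j}$. There are at most $m^{2j}$ such sets $x'$. The total failure probability is at most $2m^{-2}+re^{-pm/3}\le1/m$. $\square$

## C Complete Proofs for Section 4

### C.1 Proof of Theorem 4.1

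Put $s=\eta\sqrt k$. Fix $\theta$ and a set $b$ of $k-1$ features, and condition on the columns in $b$. Define
$$h(\phi)=\Pr_g\big[F_\theta(\Phi b+\phi+sg)\ne f_t(b)\big].$$
Two translates of $N(0,s^2I)$ at distance $r$ have total variation distance at most $r/(s\sqrt{2\pi})$. So $h$ is $1/(s\sqrt{2\pi})$-Lipschitz. For $i\notin b$, the error probability on $b\cup\{i\}$ is $|h(\phi_i)-t_i|$.

Let $\bar h$ be the Gaussian mean of $h$. Choose $a\in\{0,1\}$ with $|a-\bar h|\ge1/2$. For $i\notin b$, the events $|h(\phi_i)-a|\le1/4$ are independent. By Gaussian concentration, each has probability at most $e^{-\pi s^2/16}$.

Suppose the average error over $i\notin b$ is at most $1/20$. Then at most $m/5$ indices have error above $1/4$. At least $m/2-k$ indices outside $b$ have $t_i=a$, so at least $m/4$ of the events occur. This has probability at most $2^me^{-\pi s^2m/64}$.

Any $\theta$ with overall error at most $1/20$ has such a set $b$. A union bound over $\theta$ and $b$ gives
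$$\tfrac12\le2^{P+2m}e^{-\pi\eta^2km/64}.$$
Since $\pi/(64\ln2)>1/15$, the theorem follows. $\square$

**Without noise.** Let $K=8k$, and expand the fractional parts of the entries $\Phi_{1i}$ in base $K$. Their joint law has a density. So beyond a sufficiently late position, the digits are arbitrarily close in total variation to independent uniform digits.

With probability above $1/2$, one of the next $K^m$ positions, say $j$, has digit $t_iK/2$ in entry $i$ for every $i$. Storing this position takes $\lceil m\log K\rceil$ bits. Then $K^{j-1}(\Phi x)_1$ is within $1/8$ of $f_t(x)/2$ modulo one, for every $k$-set $x$.

### C.2 Proof of Theorem 4.2

We build a message that carries little information about $t$ but predicts most of its bits.

**The message.** Draw $x$ and a random $a\in x$, independently of $t$. For each layer fix a $k^{-1/2}$-net of the unit ball, with at most $(3\sqrt k)^h$ points in dimension $h$. Put $s^2=\eta^2k/(8\psi)$. The message contains $x$, $a$, the bit $f_t(x\setminus\{a\})$, and for each $\ell$:

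- the net point $\bar z^{\ell-1}$ nearest to $z^{\ell-1}(x)$;
- the vector $\hat y^\ell=A^\ell\bar z^{\ell-1}+(\eta/\sqrt2)\,g^\ell$;
- the matrix $\hat A^\ell=A^\ell+sG^\ell$.

All $g^\ell$ and $G^\ell$ have independent standard Gaussian entries.

A Gaussian channel with $n$ coordinates, mean squared input at most $v$ per coordinate, and noise variance $\sigma^2$ carries at most $\frac n2\ln(1+v/\sigma^2)$ nats. The entries of $A^\ell$ have mean square at most $1$. Those of $A^\ell\bar z^{\ell-1}$ have mean square at most $N$. Hence
$$I(t;\text{message})\le\ln2+N\ln(3\sqrt k)+\frac N2\ln\Big(1+\frac{2N}{\eta^2}\Big)+\frac W{2s^2}\le N\ln\frac{11\sqrt{Nk}}\eta+\frac{4\psi W}{\eta^2k}.\tag{7}$$

**The decoder.** For $i\notin x$, let $x'=(x\setminus\{a\})\cup\{i\}$ and start from $\tilde z^0=E(x')$. At layer $\ell$ put $\Delta=\tilde z^{\ell-1}-\bar z^{\ell-1}$. If $\|\Delta\|^2>4\psi/k$, stop and guess. Otherwise apply $\sigma_\ell$ to
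$$\hat y^\ell+\hat A^\ell\Delta+\zeta=A^\ell\tilde z^{\ell-1}+\frac\eta{\sqrt2}g^\ell+sG^\ell\Delta+\zeta,$$
where $\zeta$ is fresh Gaussian noise with variance $\eta^2/2-s^2\|\Delta\|^2\ge0$ per coordinate.

Condition on $t,x,x'$ and the earlier layers. Then $\Delta$ is fixed and $g^\ell,G^\ell$ are still independent standard Gaussians, so the three noise terms sum to exactly $N(0,\eta^2I)$. Until it stops, the simulation has the law of the noisy run.

On the event in Definition 3 we have $\|\Delta\|\le\sqrt{\psi/k}+\sqrt{1/k}\le2\sqrt{\psi/k}$, so the simulation does not stop. Its output plus $f_t(x\setminus\{a\})$ then equals $t_i$ modulo two.

The decoder thus predicts $t_i$ with probability at least $0.9$, on average over $i\notin x$. The bits of $t$ are independent and uniform. By Fano's inequality and concavity of the binary entropy $H_2$,
$$I(t;\text{message})\ge(m-k)\big(\ln2-H_2(0.1)\big)\ge m/6.$$
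One of the two terms on the right of (7) is therefore at least $m/12$. $\square$

### C.3 A stable network

We use the associative memory of Willshaw et al. (1969). Let $k=o(m)$, $n=\lceil C\sqrt{mk}\rceil$ and $r=\lceil C\ln m\rceil$, for a large fixed $C$. There are $r$ input tables and $r$ output tables, each with $n$ units. Every feature has one unit in each table. Input units are assigned independently and uniformly. Each output table uses an independent, uniformly random balanced assignment.

The input code is the 0/1 vector marking the units of active features. An output unit is joined to an input unit, with weight one, if they share a feature $i$ with $t_i=1$. This matrix has $W=n^2r^2=O(mk\log^2m)$ entries, at most $mr^2$ of them nonzero.

To meet the normalization of Section 4.2, divide the code by $\sqrt{kr}$ and multiply the matrix by $n/\sqrt m$. Exchanging one feature then changes the code by squared norm at most $2/k$. In the original units, noise at level $\eta=1$ has standard deviation at most $\sqrt r/C$.

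An output unit belonging to an active feature with $t_i=1$ receives at least $r$. For any other output unit, condition on the output tables and on the input units of the active features. Its input is then at most a sum of independent Bernoulli variables with mean at most $r(2m/n)(k/n)\le2r/C^2$. By Chernoff and Gaussian tail bounds, with probability $1-o(1)$ all these sums and all noise terms are below $r/4$ in absolute value.

Thresholding at $r/2$ therefore marks exactly the output units of the active features with $t_i=1$. Any other feature has all its output units marked with probability at most $(k/n)^r=o(1/m)$. Let $\sigma_1$ apply this threshold and return the parity of the number of fully marked features. Its output is $f_t(x)$ with probability $1-o(1)$. Fixing the assignments by averaging gives a $(1,2)$-stable network. $\square$
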